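# Sharp Bandwidth Limits of Phase-shifted Adversarial Training in Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training fits high frequencies slowly, and phase-shifted adversarial training (PhaseAT) tries to accelerate it by shifting frequencies along one principal direction. We determine how much this can achieve for two classes with uniform inputs on the torus, under the population cross-entropy and an $\ell_\infty$ attack of fixed radius. Our lower bounds require dimension at least two and a sufficiently small radius. If the target logit has smoothness $s$, predictors of bandwidth $\eta$ come within $O(\eta^{-\min\{1+s,2\}})$ of the optimal adversarial loss, and this exponent is sharp for every $s\ge0$. It saturates at two even for an explicit trigonometric polynomial of degree two. For that target, any number of heads shifted along a line gains only a constant factor, while $M\le\eta$ optimally placed heads gain a factor of order $M$. For linear heads with exponential spectral bias and bounded step sizes, reaching excess loss $\gamma$ with a fixed number of collinear shifts takes $\exp(\Omega(\gamma^{-1/2}))$ steps. One unshifted head matches this, and standard training needs only $O(\gamma^{-2})$ steps.

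## 1 Introduction

Small perturbations can change the predictions of a neural network [Szegedy et al., 2014], and adversarial training is the usual defense [Madry et al., 2018]. Kim et al. [2023] examined its slow convergence using the frequency principle (F-principle), which says that networks fit low frequencies first. They stated a bound of order $\eta^{-2s}$ on the part of the loss gradient above frequency $\eta$, where $s$ measures the smoothness of the activation and the target. They also proposed PhaseAT, which adapts the phase-shift networks of Cai et al. [2020] by giving each of several heads its own frequency along the first principal component of the inputs.

Their work raises two questions. Does a smoother target make high frequencies less important for the adversarial loss? And how much of the remaining loss can phase shifts remove?

We answer both in the worst case, for the binary $\ell_\infty$ model of Section 2. Adversarial training does not aim at the target itself, but at a different function created by the attack. We exhibit a target with finitely many frequencies for which this function has a *curved crease*. The crease makes a missing band expensive, and its curvature spreads the necessary frequencies over a two-dimensional cone.

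Our contributions are as follows. All lower bounds are for $d\ge2$ and a sufficiently small fixed attack radius.

- We show that the worst-case loss from omitting frequencies above $\eta$ has exponent exactly $\min\{1+s,2\}$. The classical exponent without an attack is $2s$.
- On one explicit target, we determine the gain from collinear shifts and from $M\le\eta$ arbitrary shifts, up to constants.
- For that target, we deduce an exponential separation in training time for linear heads with exponential spectral bias. We also prove a width-independent lower bound for deep networks with smooth activations and bounded weights.

## 2 Background of Adversarial Training

Inputs are uniform on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, which we identify with $(-\pi,\pi]^d$. Given a bounded Borel *target* $g$, the label is $\pm1$ with probability $\rho_\pm=(1+e^{\mp g})^{-1}$. Let $\ell(z)=\log(1+e^{-z})$ and $Q=[-\epsilon,\epsilon]^d$, where $0<\epsilon<1$. Up to the factor $(2\pi)^d$, the adversarial cross-entropy of a logit $T$ is

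$$L(T)=\sum_\pm\int_{\mathbb T^d}\rho_\pm(x)\sup_{\delta\in Q}\ell\big(\pm T(x+\delta)\big)\,dx .$$

The *excess loss* is $E(T)=L(T)-L^*$, where $L^*$ is the infimum of $L$ over bounded Borel functions.

Positive constants $c,C$ may depend on $d$, $\epsilon$, $s$ and $g$. They never depend on the predictor, the bandwidth, the number of heads or the shifts.

## 3 The Sharp Frequency Exponent in Adversarial Training

This section measures what high frequencies contribute to the optimal loss. All proofs are in the Supplementary Materials.

### 3.1 The loss left by low frequencies

For $\eta\ge1$, define

$$\mathcal E_g(\eta)=\inf\{E(T): T\text{ is a real trigonometric polynomial with frequencies }|k|\le\eta\}.$$

A model that has acquired only frequencies up to $\eta$ has at least this excess loss, however it was trained.

We write $W^{s,\infty}$ for the bounded functions when $s=0$, the Sobolev space when $s$ is a positive integer, and the Hölder space otherwise. Without an attack, $E(T)\le\frac18\|T-g\|_2^2$, so Jackson's theorem gives the rate $\eta^{-2s}$.

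**Theorem 3.1.** *Let $d\ge1$, $s\ge0$ and $g\in W^{s,\infty}(\mathbb T^d)$. For all $\eta\ge1$,*

$$\mathcal E_g(\eta)\le C\eta^{-\min\{1+s,2\}}.$$

For $s<1$ this improves on the exponent $2s$. The reason is that the supremum over $Q$ gives the pointwise loss bounded variation.

### 3.2 Saturation for smooth targets

Put $q(x)=2-2\cos x$ and

$$g_\star(x)=-1.01\,q(x_1)^2+q(x_1)q(x_2)-q(x_2)^2 .$$

All frequencies of $g_\star$ satisfy $|k|\le2$.

**Theorem 3.2.** *Let $d\ge2$ and $s\ge0$. There is $g\in W^{s,\infty}(\mathbb T^d)$ such that, for every sufficiently small $\epsilon>0$ and all $\eta\ge1$,*

$$\mathcal E_g(\eta)\ge c\,\eta^{-\min\{1+s,2\}}.$$

*For $s\ge1$ one may take $g=g_\star$.*

Thus bandwidth two is enough for standard training on $g_\star$, while the attack creates a tail of order $\eta^{-2}$.

The quantity $\mathcal E_g$ differs from the gradient tail studied by Kim et al. [2023]. Theorem 3.2 shows that an exponent growing with the smoothness cannot be transferred from such an estimate to the attainable loss.

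## 4 Limits of Phase-shifted Adversarial Training

Throughout this section, $d\ge2$, $g=g_\star$, and $\epsilon>0$ is sufficiently small and fixed.

### 4.1 Multi-headed models

A phase-shifted model has the form

$$T(x)=\operatorname{Re}\sum_{m=0}^{M-1}e^{i\omega_m\cdot x}H_m(x).\tag{4.1}$$

In the multi-headed model of Kim et al. [2023], all $\omega_m$ lie on one line $\mathbb Rp$. We use this linear phase and do not treat their additional normalization of $x$.

For $\Omega\subset\mathbb R^d$, let $\mathcal E(\eta,\Omega)$ be the infimum of $E(T)$ over real trigonometric polynomials whose frequencies lie within distance $\eta$ of $\Omega\cup-\Omega$. This describes heads of bandwidth $\eta$ with shifts in $\Omega$.

**Theorem 4.1.** *Let $\eta\ge1$.*

*(a) For every direction $p$ and every set $\Omega$ with $0\in\Omega\subset\mathbb Rp$,*

$$c\eta^{-2}\le\mathcal E(\eta,\Omega)\le C\eta^{-2}.$$

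*(b) For every integer $1\le M\le\eta$,*

$$\frac{c}{M\eta^2}\le\inf_{\#\Omega\le M}\mathcal E(\eta,\Omega)\le\frac{C}{M\eta^2}.$$

The direction and the shifts may be chosen with full knowledge of the target.

The lower bound in (a) also covers shifts drawn at test time from a finite subset of the line, even if the draw is hidden from the attacker. By Jensen's inequality, the loss of such a model is at least that of its mean logit, whose frequencies remain within distance $\eta$ of the line.

### 4.2 Training time

Consider linear heads with exponential spectral bias,

$$H_m(x)=\sum_{k\in\mathbb Z^d}e^{-|k|}\theta_{m,k}e^{ik\cdot x},\qquad\theta\in\ell^2 .$$

Training starts from $\theta=0$. A step subtracts at most one times the gradient of an average of losses $\ell(\pm T(x'))$. The points $x'$ are arbitrary, so this includes mini-batches and any training attack. The shifts are lattice points within distance $\sqrt d$ of a line $\mathbb Rp$, and may change between steps.

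**Corollary 4.2.** *For this model, the following hold.*

*(a) After $n\ge1$ steps, every iterate and every average of the parameter iterates satisfies $E(T)\ge c/\log^2(2Mn)$.*

*(b) With one unshifted head, the averaged subgradient method on the population adversarial loss, with step size $n^{-1/2}$, achieves $E(T)\le C/\log^2(2n)$.*

*(c) Without an attack, the same method achieves standard excess loss at most $Cn^{-1/2}$.*

For fixed $M$, excess loss $\gamma$ therefore requires $\exp(\Omega(\gamma^{-1/2}))$ steps, and $\exp(O(\gamma^{-1/2}))$ steps suffice without any shift.

### 4.3 Deep heads

A similar obstruction holds for nonlinear heads, which need not be band-limited or periodic.

**Theorem 4.3.** *Let $(H_m)_{m<M}$ be the output of a fully connected network with $K$ hidden layers of any widths. Suppose that the activation $\sigma$ is smooth, that each of its derivatives of positive order is bounded, and that all weight matrices have spectral norm at most $B$, where $B\ge1$. Define $T$ on $(-\pi,\pi]^d$ by (4.1), with arbitrary $\omega_m\in\mathbb Rp$. For every $\tau>0$,*

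$$E(T)\ge c_{\sigma,K,\tau}\,M^{-\tau}B^{-2K-\tau}.$$

## 5 Related Work

### 5.1 Adversarial training

The closest result on approaching $L^*$ is that of Li and Telgarsky [2023]. They show that continuous predictors approach the optimum, and they bound training time through a complexity parameter that is finite but not quantified. Our results give matching rates in terms of bandwidth, and we use their decomposition of the loss into level sets. Liu et al. [2023] obtain rates relative to the best Hölder predictor, and Zhang et al. [2026] relative to the ordinary Bayes risk. Nakkiran [2019] shows by other examples that robust classification can require more complex models than standard classification.

The perimeter interpretation and its submodularity are developed by Bungert et al. [2023]. Transport certificates appear in Pydi and Jog [2020], and balance conditions on optimal boundaries in García Trillos and Murray [2022]. Our localization lemma uses a stretching comparison similar to that of Morris et al. [2026]. Rectangular minimizers are also familiar from anisotropic total variation [Esedoglu and Osher, 2004]. The new steps here are a stability estimate that is linear in the excess loss near a curved crease, and its conversion into sharp spectral bounds.

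### 5.2 F-principle in standard training

The F-principle was observed by Rahaman et al. [2019] and Xu et al. [2019]. Luo et al. [2019] analyze it for deep networks, and Wang and Gu [2026] for linear approximation classes. Our upper bound smooths with a positive kernel, and such kernels classically saturate at order two [DeVore and Lorentz, 1993]. Theorem 3.2 shows that, for the adversarial loss, this barrier applies to every band-limited approximation.

## 6 Conclusion

In the binary $\ell_\infty$ model studied here, with $d\ge2$ and a small radius, the worst-case frequency exponent is $\min\{1+s,2\}$. On our smooth example, the projection onto one direction is what limits PhaseAT: collinear heads gain a constant, while $M\le\eta$ heads spread over a plane gain a factor of order $M$.

These results concern cross-entropy rather than accuracy, and their constants depend on the radius. The optimal exponent for Euclidean attacks remains open here, as does the worst-case dependence on $M$ over all smooth targets when $d\ge3$.

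## References

- L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 2023.
- W. Cai, X. Li, L. Liu. A phase shift deep neural network for high frequency approximation and wave problems. *SIAM J. Sci. Comput.*, 2020.
- R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.
- S. Esedoglu, S. Osher. Decomposition of images by the anisotropic Rudin–Osher–Fatemi model. *Comm. Pure Appl. Math.*, 2004.
- N. García Trillos, R. Murray. Adversarial classification: necessary conditions and geometric flows. *JMLR*, 2022.
- Y. Kim, S. Kim, I. Seo, B. Shin. Phase-shifted adversarial training. *UAI*, 2023. arXiv:2301.04785.
- J. D. Li, M. Telgarsky. On achieving optimal adversarial test error. *ICLR*, 2023.
- C. Liu, Y. Jiao, J. Wang, J. Huang. Non-asymptotic bounds for adversarial excess risk under misspecified models. arXiv:2309.00771, 2023.
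- T. Luo, Z. Ma, Z.-Q. J. Xu, Y. Zhang. Theory of the frequency principle for general deep neural networks. arXiv:1906.09235, 2019.
- A. Madry et al. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- R. Morris, R. Murray, K. Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.
- P. Nakkiran. Adversarial robustness may be at odds with simplicity. arXiv:1901.00532, 2019.
- M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.
- N. Rahaman et al. On the spectral bias of neural networks. *ICML*, 2019.
- C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.
- Y. Wang, Y. Gu. General frequency principle for linear approximation classes. arXiv:2610.41179, 2026.
- Z.-Q. J. Xu, Y. Zhang, Y. Xiao. Training behavior of deep neural network in frequency domain. *ICONIP*, 2019.
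- Y. Zhang, J. Peng, Y. Yang. Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.

## 7 Supplementary Materials

### 7.1 Preliminaries

**Basic properties.** Suprema of Borel functions over $Q$ are Lebesgue measurable, also on every line, because projections of Borel sets are analytic. We use three further facts.

1. Since $\ell$ is Lipschitz, $|L(T)-L(T')|\le C\sup|T-T'|$.
2. We have $\sup|T|\le CL(T)$, because one label has attacked loss at least $|T(z)|$ throughout $z+Q$. In lower bounds we may therefore assume $E(T)\le1$ and $|T|\le C$.
3. Suppose $g$ depends only on the first $d'$ coordinates. Restricting the attack to these coordinates shows that $L^*$ is $(2\pi)^{d-d'}$ times its value in dimension $d'$. It also shows that $E(T)$ is at least the infimum of the excess losses of the slices of $T$. Slicing projects frequencies and shifts, so it suffices to work in dimension $d'$.

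**Level sets.** Write $\mu_\pm=\rho_\pm\,dx$. For a Borel set $A$, put $A^+=A+Q$ and $A^-=\{x:x+Q\subset A\}$, and define

$$J_t(A)=e^t\mu_-(A^+)-\mu_+(A^-),\qquad D_t(A)=J_t(A)-\inf_{A'}J_t(A').$$

The next lemma is the torus version of Lemmas 3.1 and 3.2 of Li and Telgarsky [2023]. We include a proof.

**Lemma 7.1.** *For bounded Borel $T$,*

$$E(T)=\int_{\mathbb R}D_t(\{T>t\})\,\frac{dt}{1+e^t}.$$

*Proof.* The identities $\ell(z)=\int_z^\infty\frac{dt}{1+e^t}$ and $\ell(-z)=\int_{-\infty}^z\frac{e^t\,dt}{1+e^t}$ give

$$L(T)=\int_{\mathbb R}\big(\mu_+(\mathbb T^d)+J_t(\{T>t\})\big)\frac{dt}{1+e^t}.$$

It remains to show that the integral in the lemma can be made arbitrarily small.

Dilation preserves unions, erosion preserves intersections, and both are monotone. Hence, for $t\le t'$,

$$J_t(A\cup A')+J_{t'}(A\cap A')\le J_t(A)+J_{t'}(A').$$

Take a grid $t_1<\dots<t_{N+1}$ and sets $A_1,\dots,A_N$ with $\sum_iD_{t_i}(A_i)\le\tau$. Run through the pairs $i<j$ in lexicographic order, replacing $(A_i,A_j)$ by $(A_i\cup A_j,A_i\cap A_j)$. This makes the sets decreasing and does not increase the sum.

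The function $T=t_1+\sum_i(t_{i+1}-t_i)1_{A_i}$ has $\{T>t\}=A_i$ for $t\in[t_i,t_{i+1})$. Since $\inf J_t$ is nondecreasing, $D_t(A_i)\le\tau+C(e^t-e^{t_i})$ for such $t$. Levels outside the grid contribute $O(e^{t_1}+e^{-t_{N+1}})$. Let $\tau$ and the mesh tend to zero, and then let the grid exhaust $\mathbb R$. ∎

For a compact interval $I$, let $\bar b$ denote the point of $I$ nearest to $b$. For $F\in I$,

$$\int_I|1_{t<b}-1_{t<b'}|\,dt=|\bar b-\bar b'|,\qquad\int_I|t-F|\,|1_{t<b}-1_{t<F}|\,dt=\tfrac12(\bar b-F)^2.\tag{7.1}$$

If $b$ is bounded and $F$ stays a fixed distance from the endpoints of $I$, then

$$|b-\bar b|\le C(\bar b-F)^2,\tag{7.2}$$

because the left side vanishes unless $\bar b$ is an endpoint.

**Localization between two boxes.** Put $r=2\epsilon$. A *box* is a set $W=\prod_i[-a_i,a_i]$ with $0<a_i<\pi-r$. Let $W^r=W+2Q$. Let $\Psi_W$ act on coordinate $i$ by the odd piecewise linear map taking $0,a_i,\pi$ to $0,a_i+r,\pi$. It is a bijection of the torus, maps $W$ onto $W^r$, and moves each coordinate by at most $r$. Set

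$$\Gamma_W(x)=t+\log\frac{\rho_-(\Psi_Wx)\det\nabla\Psi_W(x)}{\rho_+(x)}.$$

**Lemma 7.2.** *Let $U\subset W\subset V$ be boxes. Suppose that $\Gamma_U\le0$ a.e. on $U$ and $\Gamma_V\ge0$ a.e. off $V$. Then $D_t(A)\ge G_t(A)-G_t(W+Q)$ for every Borel set $A$, where*

$$G_t(A)=e^t\mu_-\big(A^+\cap(V^r\setminus U^r)\big)-\mu_+\big(A^-\cap(V\setminus U)\big).$$

*Proof.* Let $\Psi$ be $\Psi_U$ or $\Psi_V$. If $x\in A^-$, the midpoint of $x$ and $\Psi x$ lies in $A$, so $\Psi x\in A^+$. Changing variables gives

$$e^t\mu_-(A^+\setminus V^r)\ge\mu_+(A^-\setminus V),\qquad e^t\mu_-(U^r\setminus A^+)\le\mu_+(U\setminus A^-).$$

Therefore $J_t(A)\ge e^t\mu_-(U^r)-\mu_+(U)+G_t(A)$, with equality for $A=W+Q$. Finally, $D_t(A)\ge J_t(A)-J_t(W+Q)$. ∎

### 7.2 Proof of Theorem 3.1

It suffices to treat $s\le1$. Take $T$ with $E(T)\le1$, and put $f_\pm(x)=\sup_{\delta\in Q}\ell(\pm T(x+\delta))$. Write $\Delta_hf=f(\cdot+h)-f$.

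Each set $\{f_\pm>t\}$ is a union of translates of $Q$. It meets each coordinate circle in at most $\pi/\epsilon$ arcs, so a shift by $h_i$ in that coordinate changes it by measure at most $C|h_i|$. Since $f_\pm$ is bounded, integrating over $t$ and summing over the coordinates gives

$$\|\Delta_hf_\pm\|_1\le C|h|.$$

Let $\kappa$ be a product of Jackson kernels with frequencies in $\{|k|\le\eta\}$. It is even and nonnegative, with $\int\kappa=1$ and $\int|h|^2\kappa(h)\,dh\le C\eta^{-2}$. By convexity of $\ell$, the attacked losses of $\kappa*T$ are at most $\kappa*f_\pm$. Using that $\kappa$ is even, we get

$$\begin{aligned}L(\kappa*T)-L(T)&\le\sum_\pm\int\rho_\pm(\kappa*f_\pm-f_\pm)\,dx\\&=-\frac12\sum_\pm\iint\kappa(h)\,\Delta_h\rho_\pm\,\Delta_hf_\pm\,dx\,dh\\&\le C\int\kappa(h)|h|^{1+s}\,dh\le C\eta^{-1-s}.\end{aligned}$$

Letting $E(T)\to0$ completes the proof. ∎

### 7.3 Proof of Theorem 3.2

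The case $s\ge1$ is Theorem 4.1(a) with $\Omega=\{0\}$, proved below. Here we take $0\le s<1$ and work in dimension one.

**The target.** Let $S$ be the Cantor function on $[0,1]$ for the set with two pieces of ratio $2^{-1/s}$. For $s=0$, let $S$ be the unit step at $1/2$. In both cases $S\in W^{s,\infty}$ increases from $0$ to $1$. It is locally constant off a set whose $h$-neighborhood has length $O(h^{1-s})$.

Let $g$ be even, with

$$g(x)=1,\quad\tfrac12,\quad\tfrac12-S(x-1),\quad-\tfrac12,\quad-1$$

on $[0,0.6]$, $[0.8,1]$, $[1,2]$, $[2,2.2]$ and $[2.4,\pi]$, respectively. Interpolate linearly in the two gaps.

**Stability.** Take $U=[-0.5,0.5]$, $V=[-2.5,2.5]$ and $t\in I=[-\frac34,\frac34]$. Then $\Gamma_U=t-1+O(r)$ on $U$ and $\Gamma_V=t+1+O(r)$ off $V$. So Lemma 7.2 applies for small $\epsilon$.

On $[0.5,2.5]$, the function $F(y)=\log\rho_+(y)-\log\rho_-(y+r)$ is nonincreasing and lies between $g(y+r)$ and $g(y)$. Choose $W$ to end where $F$ crosses $t$. We have $1_{A^-}(y)\le1_A(y+\epsilon)\le1_{A^+}(y+r)$, and the mirror inequalities hold on the negative side. The lemma gives

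$$D_t(A)\ge c\int_{0.5}^{2.5}|t-F(y)|\,|1_A(y+\epsilon)-1_{t<F(y)}|\,dy.$$

Since $|F|\le\frac12$ on $[0.8,2.1]$, Lemma 7.1, (7.1) and (7.2) yield

$$E(T)\ge c\int_{0.8}^{2.1}|T(y+\epsilon)-F(y)|^2\,dy.\tag{7.3}$$

**The Fourier tail.** Let $\zeta$ be smooth, supported in $(0.8,2.1)$, and equal to one near $[1,2]$. Put $f=\zeta F$. Then

$$\|\Delta_hf\|_2^2\le\|\Delta_hf\|_\infty\|\Delta_hf\|_1\le Ch^{1+s}.$$

Both terms of $F$ are nonincreasing, so $|\Delta_hf|\ge c|\Delta_hg|$ on $[1-h,2]$ for small $h>0$. There $|\Delta_hg|$ has integral $h$ and support of length $O(h^{1-s})$. Cauchy–Schwarz gives $\|\Delta_hf\|_2^2\ge ch^{1+s}$.

By Parseval, the upper bound at $h=1/N$ gives $\sum_{|k|\le N}k^2|\hat f(k)|^2\le CN^{1-s}$. The lower bound at $h=\tau/N$ then gives

$$c\tau^{1+s}N^{-1-s}\le C\tau^2N^{-1-s}+C\sum_{|k|>N}|\hat f(k)|^2.$$

Since $s<1$, a small fixed $\tau$ shows that the last sum is at least $cN^{-1-s}$.

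If $T$ has bandwidth $\eta$, the Fourier tail of $\zeta T(\cdot+\epsilon)$ beyond $2\eta$ has $\ell^2$ norm at most $C\sum_{|k|>\eta}|\hat\zeta(k)|=O(\eta^{-2})$. Taking $N=2\eta$ and using (7.3) proves the theorem for large $\eta$. Monotonicity of $\mathcal E_g$ covers the remaining values. ∎

### 7.4 The crease of the optimal predictor

From now on, $d=2$ and $g=g_\star$.

**Lemma 7.3.** *For every sufficiently small $\epsilon$, there are a compact interval $Y$ of positive length and smooth functions $\xi,F$ on $Y$, with $\xi'>0$, $\xi''\ne0$ and $F'<0$, such that the following holds. If $E(T)\le1$, then on $Y\times Y$*

$$T(\xi(y)+\epsilon,\,y'+\epsilon)=F(\max\{y,y'\})+h_1(y)1_{y'<y}+h_2(y')1_{y'>y}+R(y,y'),$$

*where $\|h_1\|_2^2+\|h_2\|_2^2+\|R\|_1\le CE(T)$.*

The first power of $\|R\|_1$ in this estimate is what produces the exponent two.

*Proof.* We construct nested boxes that are optimal level sets, and then compare an arbitrary set with them one side at a time.

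**Balanced boxes.** Write $r=w^5$. All $o(1)$ terms refer to $w\to0$. Let $\Phi=-g_\star$. Then $\Phi(x)\ge\frac34q(\|x\|_\infty)^2$, and

$$w^{-4}\Phi(wz)\to1.01z_1^4-z_1^2z_2^2+z_2^4\le1.01\|z\|_\infty^4.\tag{7.4}$$

Consider the box $W$ with half-sides $(wz_1,wz_2)$. Let $P_i$ be the integral of $\rho_+$ over its side $x_i=wz_i$, and let $N_i$ be the integral of $\rho_-$ over the corresponding side of $W^r$. Since $2\rho_\pm=1\mp\Phi/2+O(\Phi^3)$, the functions $-w^{-4}\log(P_i/N_i)$ converge to

$$f_1=1.01z_1^4-\frac{z_1^2z_2^2}3+\frac{z_2^4}5+\frac1{z_2},\qquad f_2=\frac{1.01z_1^4}5-\frac{z_1^2z_2^2}3+z_2^4+\frac1{z_1}.$$

They extend analytically in $(w,z)$ to $w=0$, so all derivatives converge locally uniformly on $(0,\infty)^2$.

The equation $f_1=f_2$ reads

$$\tfrac45\cdot1.01z_1^4-\frac1{z_1}=\tfrac45z_2^4-\frac1{z_2}.$$

Both sides have positive derivative and range $\mathbb R$. The equation therefore defines an analytic function $z_1=\xi_0(z_2)$ on $(0,\infty)$, with $\xi_0'>0$ and

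$$z^4/1.01\le\xi_0(z)^4\le z^4.$$

The ratio $\xi_0(z)/z$ tends to $1$ at zero and to $1.01^{-1/4}$ at infinity. Hence $\xi_0$ is not affine, and $\xi_0''$ has only isolated zeros.

Put $f(z)=f_2(\xi_0(z),z)$. For $1\le z\le1.45$, both partial derivatives of

$$f_1+f_2=\tfrac65(1.01z_1^4+z_2^4)-\tfrac23z_1^2z_2^2+z_1^{-1}+z_2^{-1}$$

are positive at $(\xi_0(z),z)$, so $f'>0$. On the same interval, since $1.45^5<6.5$,

$$f(z)\ge\tfrac{13}{15}z^4+z^{-1}>1.01z^4.\tag{7.5}$$

Also $f(1)<3$ and $f(1.45)>4$.

For small $w$, the implicit function theorem gives nested boxes

$$W_y=[-\xi(y),\xi(y)]\times[-y,y],\qquad w\le y\le1.45w,$$

on all four sides of which $\log(P/N)$ has the same value $F(y)$. Moreover, $\xi(wz)/w\to\xi_0(z)$ and $-w^{-4}F(wz)\to f(z)$ with all derivatives.

Set $I=[-3.2w^4,-3.1w^4]$, which lies in the range of $F$. Let $Y$ be $w$ times a fixed compact subinterval of $(1,1.45)$ on which $\xi_0''\ne0$ and $3.13\le f\le3.17$.

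**Localization.** Take $U=W_w$, $V=W_{1.45w}$ and $t\in I$. For either box, $\Gamma=t+\Phi+\log\det\nabla\Psi+O(w^5)$.

On $U$, the Jacobian is $(1+r/\xi(w))(1+r/w)$, so

$$\Gamma_U\le(-3.1+1.01+1.01+1+o(1))w^4<0.$$

Off $V$, the Jacobian is at least $1-O(w^5)$, so

$$\Gamma_V\ge\big(-3.2+\tfrac34\cdot1.45^4/1.01-o(1)\big)w^4\ge(0.08-o(1))w^4>0.$$

Thus Lemma 7.2 applies.

By (7.4) and (7.5), each side of each $W_y$ also satisfies

$$\log\frac{\min\rho_+}{P}-\log\frac{\max\rho_-}{N}\ge\big(f(y/w)-1.01(y/w)^4-o(1)\big)w^4>0.\tag{7.6}$$

The minimum is over that side, and the maximum is over the corresponding side of $W_y^r$. We now fix $w$, so constants may depend on it.

**One side.** Identify a side of $W_y$ with $[-a,a]$, and the corresponding side $\Sigma$ of $W_y+Q$ with $[-a-\epsilon,a+\epsilon]$. Let $Z=A\cap\Sigma$, and let $Z^\pm$ be its one-dimensional dilation and erosion by $\epsilon$. The trace of $A^+$ on the side of $W_y^r$ contains $Z^+$. The trace of $A^-$ on the side of $W_y$ is contained in $Z^-$.

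Integrating on these two sides, respectively, put

$$\alpha=\frac1N\int_{Z^+}\rho_-,\qquad\beta=\frac1P\int_{Z^-}\rho_+,\qquad\vartheta=1_{Z\ne\emptyset}.$$

We claim that

$$|\vartheta-\alpha|+\int_\Sigma|\vartheta-1_Z|\le C(\alpha-\beta).\tag{7.7}$$

If $Z$ is empty, both sides vanish. If $Z$ is nonempty but $Z^-$ is empty, then $\beta=0$ and $\alpha\ge c$.

Otherwise, put $l=2a-|Z^-|$. Dilating a nonempty subset of the line by $\epsilon$ adds at least $2\epsilon$ to its length. Hence the complements of $Z$ and $Z^+$ in their sides have length at most $l$. It follows that

$$1-\alpha\le l\max\rho_-/N,\qquad1-\beta\ge l\min\rho_+/P.$$

By (7.6), $\alpha-\beta\ge cl$, which proves (7.7).

**Integration over sides and levels.** In Lemma 7.2, choose $W$ to be the box $W_y$ with $F(y)=t$. The sides of the boxes $W_y$ foliate $V\setminus U$, and those of $W_y^r$ foliate $V^r\setminus U^r$. In both foliations the transverse element is $dy$ for horizontal sides and $\xi'(y)\,dy$ for vertical sides.

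The contribution of one side to $G_t(A)-G_t(W+Q)$ is at least

$$N\big[e^t\alpha-e^F\beta-(e^t-e^F)1_{t<F}\big]=N\big[e^F(\alpha-\beta)+|e^t-e^F|\,|\alpha-1_{t<F}|\big].$$

By (7.7), this is at least

$$c\int_\Sigma|\vartheta-1_Z|+c\,|t-F|\,|\vartheta-1_{t<F}|.$$

Take $A=\{T>t\}$. Then $\vartheta=1_{t<b(y)}$, where $b(y)=\sup_\Sigma T$. For each of the four families of sides, Lemma 7.1 and (7.1) give

$$\int_Y\Big(\int_\Sigma|\bar T-\bar b|+(\bar b-F)^2\Big)dy\le CE(T).$$

Set $h=\bar b-F$ and $R=T-\bar b$. By (7.2),

$$|R|\le|\bar T-\bar b|+C(\bar T-F)^2\le C\big(|\bar T-\bar b|+h^2\big).$$

Finally, $(\xi(y)+\epsilon,y'+\epsilon)$ lies on the right side of $W_y+Q$ if $y'<y$, and on the top side of $W_{y'}+Q$ if $y'>y$. These two families give $h_1$ and $h_2$. ∎

Let $Y_0$ be the middle third of $Y$, and put $u_0=|Y|/3$. For $\Theta\in C_c^\infty(Y_0\times(-u_0,u_0))$, define

$$\mathcal I(T,\Theta)=\iint T(\xi(y)+\epsilon,\,y+u+\epsilon)\,\Theta_{uu}(y,u)\,dy\,du.$$

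**Lemma 7.4.** *If $\Theta$ is even in $u$ and $E=E(T)\le1$, then*

$$\Big|\mathcal I(T,\Theta)-\int F'(y)\Theta(y,0)\,dy\Big|\le C\big(\|\Theta\|_1+\sqrt E\,\|\Theta_{yy}\|_\infty+E\,\|\Theta_{uu}\|_\infty\big).$$

*Proof.* Insert Lemma 7.3 with $y'=y+u$. The remainder $R$ gives the last term.

On $u<0$, the function $F(y)+h_1(y)$ does not depend on $u$. It contributes zero because $\Theta_u(y,0)=0$. On $u>0$, integration by parts gives

$$\int_0^{u_0}F(y+u)\Theta_{uu}\,du=F'(y)\Theta(y,0)+\int_0^{u_0}F''(y+u)\Theta\,du.$$

For $h_2$, fix $y'$. The derivative of $u\mapsto(\Theta_u+\Theta_y)(y'-u,u)$ is $(\Theta_{uu}-\Theta_{yy})(y'-u,u)$. Thus $h_2(y')$ is integrated against

$$-\Theta_y(y',0)+\int_0^{u_0}\Theta_{yy}(y'-u,u)\,du=O(\|\Theta_{yy}\|_\infty).$$

Since $\|h_2\|_1\le C\sqrt E$, the lemma follows. ∎

### 7.5 Proof of Theorem 4.1

The upper bounds follow from Theorem 3.1, since $M$ discs of radius $\eta$ can cover a disc of radius $c\sqrt M\eta$. For the lower bounds, monotonicity lets us assume that $\eta$ is large.

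**Finding missing frequencies.** We choose large constants $C_0$ and then $C_1$. Put $n=\lceil C_1\rceil$ in case (a), and $n=\lceil C_1\sqrt M\rceil$ in case (b). In both cases $n=O(\sqrt\eta)$.

Take $\lfloor n|Y_0|\rfloor$ disjoint open intervals of length $1/n$ in $Y_0$, with centers $y_j$. Consider the points

$$\nu_{j,l}=l\eta\,\big(-1/\xi'(y_j),\,1\big),\qquad n<l\le2n.$$

There are at least $cn^2$ of them, and they lie in a disc of radius $Cn\eta$. They are $c\eta$-separated because $\xi''\ne0$.

Call a point *free* if its distance from $\Omega\cup-\Omega$ exceeds $(C_0+1)\eta$. By comparing areas, the number of points that are not free is $O_{C_0}(n)$ in case (a) and $O_{C_0}(M)$ in case (b). For large $C_1$, at least half of the indices $j$ therefore have a free point. For each such $j$, choose one, call it $\nu_j$, and let $\lambda_j$ be its second coordinate.

**The test function.** Fix the following functions:

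- a smooth $a\ge0$, supported in $(-\frac12,\frac12)$, with integral one;
- an even $\zeta\in C_c^\infty(-u_0,u_0)$ with $\zeta(0)=1$;
- a real even Schwartz function $\chi$ with $\chi(0)=1$ and Fourier support in $[-1,1]$.

Summing over the selected indices, set

$$\Theta=\sum_ja_j(y)\psi_j(u),\qquad a_j(y)=a(n(y-y_j)),\qquad\psi_j(u)=\zeta(u)\chi(\eta u)\cos(\lambda_ju).$$

Since $F'<0$ and the $a_j$ have disjoint supports,

$$\Big|\int F'(y)\Theta(y,0)\,dy\Big|\ge c,\quad\|\Theta\|_1\le\frac C\eta,\quad\|\Theta_{yy}\|_\infty\le Cn^2,\quad\|\Theta_{uu}\|_\infty\le Cn^2\eta^2.\tag{7.8}$$

**Estimating the response of the model.** Let $k$ be a frequency of $T$, and let $\varrho=\operatorname{dist}(k,\{\pm\nu_j\})$. Then $\varrho\ge C_0\eta$ and $|k|\le\varrho+Cn\eta$. Moreover,

$$|\mathcal I(e^{ik\cdot x},a_j\psi_j)|=k_2^2\,\Big|\int\psi_j(u)e^{ik_2u}du\Big|\,\Big|\int a_j(y)e^{i(k_1\xi(y)+k_2y)}dy\Big|.\tag{7.9}$$

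Both integrals are bounded. The linear map $k\mapsto(k_2,\,k_1\xi'(y_j)+k_2)$ has a uniformly bounded inverse and sends $\pm\nu_j$ to $(\pm\lambda_j,0)$. So one of the following holds, with $c_1>0$ depending only on $\xi$.

*Case 1: $\big||k_2|-\lambda_j\big|\ge c_1\varrho$.* The Fourier transform of $\psi_j$ is $\hat\zeta$ convolved with a measure of bounded mass supported within distance $\eta$ of $\pm\lambda_j$. If $C_0\ge2/c_1$, the first integral is $O_N(\varrho^{-N})$ for every $N$.

*Case 2: $|k_1\xi'(y_j)+k_2|\ge c_1\varrho$.* On the support of $a_j$, the derivative of the phase changes by at most $C|k|/n\le C\varrho/n+C\eta$. This is at most $c_1\varrho/2$ when $C_0$ and $C_1$ are large. In the variable $n(y-y_j)$, the phase therefore has first derivative at least $c\varrho/n$ in modulus, and each higher derivative is $O(\varrho/n)$. Since $\varrho/n\ge c\sqrt\varrho$, repeated integration by parts bounds the second integral by $O_N(\varrho^{-N})$ for every $N$.

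We have $|k|\le C\varrho^2$, and the Fourier coefficients of $T$ are bounded. Summing (7.9) over $k$ and $j$ gives $\mathcal I(T,\Theta)=O(\eta^{-1})$.

For large $\eta$, Lemma 7.4 and (7.8) now imply

$$c\le n^2\sqrt{E(T)}+n^2\eta^2E(T).$$

As $n\le\eta$, we conclude that $E(T)\ge c(n\eta)^{-2}$. This proves both parts. ∎

### 7.6 Proof of Corollary 4.2

Since $|\ell'|\le1$, after $n$ steps we have $|\theta_{m,k}|\le ne^{-|k|}$. Averages satisfy the same bound. Deleting all terms with $|k|>\eta$ changes $T$ uniformly by at most $CMne^{-\eta}$. Theorem 4.1(a) with $\Omega=\mathbb Rp$ gives

$$E(T)\ge c(\eta+\sqrt d)^{-2}-CMne^{-\eta}.$$

Taking $\eta$ to be a large multiple of $\log(2Mn)$ proves (a).

With one head, the population loss is convex and Lipschitz in $\theta\in\ell^2$. Let $\bar\theta$ be the average of the subgradient iterates $\theta^{(0)},\dots,\theta^{(n-1)}$. Telescoping $\|\theta^{(i)}-\theta'\|^2$ gives the standard bound

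$$L(T_{\bar\theta})\le L(T_{\theta'})+C(1+\|\theta'\|^2)n^{-1/2}\qquad\text{for every }\theta'.$$

For (b), let $T_{\theta'}$ be the polynomial from Theorem 3.1 with $\eta=1+\frac18\log n$. It is uniformly bounded, so $\|\theta'\|^2\le Ce^{2\eta}\le Cn^{1/4}$. For (c), apply the same bound to the standard loss with $T_{\theta'}=g_\star$. ∎

### 7.7 Proof of Theorem 4.3

Work on a two-dimensional slice with $E(T)\le1$. Choose a unit vector $v$ orthogonal to $(p_1,p_2)$, so that all phases are constant along $v$.

By the chain rule and induction, the $i$-th derivative along $v$ of hidden layer $l$ has Euclidean norm $O(B^{li})$ for $i\ge1$. The constants do not depend on the widths, because the Euclidean norm is submultiplicative for entrywise products. Fix $j\ge2$. Since $T$ is bounded,

$$\max_{0\le i\le j}|\partial_v^iT|\le C\Lambda,\qquad\Lambda=\sqrt M\,B^{Kj+1}.$$

In the coordinates of Lemma 7.4, $\partial_vu=v_2-v_1/\xi'(y)$. Fix two disjoint closed subintervals of $Y_0$. Since $1/\xi'$ is strictly monotone, $|\partial_vu|\ge c$ on at least one of them, with $c$ independent of $v$. Let $a\ge0$ be a fixed smooth bump of integral one inside that interval.

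Choose an even $\chi\in C_c^\infty(-u_0,u_0)$ with $\chi(0)=1$ and vanishing moments of orders $0,\dots,j$. Put $\Theta=a(y)\chi(u/h)$, where $0<h\le1$.

Write $\mathcal I(T,\Theta)$ as an integral over lines parallel to $v$, using $u$ as the parameter on each line. The factor multiplying $h^{-2}\chi''(u/h)$ is the product of $T$, $a$ and a smooth Jacobian. Its $j$-th derivative in $u$ is $O(\Lambda)$. Subtracting its Taylor polynomial gives $|\mathcal I(T,\Theta)|\le C\Lambda h^{j-1}$.

Lemma 7.4 now yields

$$c\le\Lambda h^{j-1}+h+\sqrt{E(T)}+h^{-2}E(T).$$

Taking $h$ to be a small multiple of $\Lambda^{-1/(j-1)}$, we obtain

$$E(T)\ge ch^2\ge c\,M^{-1/(j-1)}B^{-2(Kj+1)/(j-1)}.$$

Choosing $j$ large in terms of $K$ and $\tau$ completes the proof. ∎
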